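# Stationarity and power-law tails of nonlinear multivariate stochastic differential equations with Pearson-type multiplicative noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearson-type noise has a covariance that is quadratic in the state. With a linear drift, it produces the power-law tails of Kesten's theorem. We determine its effect when the drift contains a superlinear term that conserves volume and an energy, as in anharmonic oscillators, Fermi–Pasta–Ulam–Tsingou chains and truncated fluid models. The answer is given by a principal eigenvalue $\Lambda(p)$ of the Pearson part of the generator, restricted to the first integrals of the nonlinear flow. If $\Lambda'(0)>0$, the process escapes to infinity. If $\Lambda'(0)<0$, it is exponentially ergodic and its invariant law is multivariate regularly varying. The tail index is the positive zero of $\Lambda$, and the angular density is the adjoint eigenfunction. The result holds in any dimension $d\ge2$, allows degenerate noise under a rank condition, and assumes neither ergodicity nor integrability of the flow. In contrast to Kesten's theorem, a slowly varying factor cannot be omitted. For the Student Kramers oscillator, we obtain a necessary and sufficient condition for stationarity, exact Pareto tails for both coordinates, and the threshold at which the Fisher information becomes infinite.

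## 1 Introduction

Multiplicative noise is often put into a stochastic differential equation (SDE) to reproduce heavy tails seen in data. To use such a model, one needs to know when it is stationary and which tails it has. For scalar Pearson diffusions, both answers can be read from an explicit density (Forman and Sørensen, 2008). Multivariate models with nonlinear drift generally have no such formula.

Pilipović, Samson and Ditlevsen (2026) developed inference for SDEs that are the sum of a multivariate Pearson diffusion and a nonlinear ordinary differential equation. Their model for Greenland ice core data is the Student Kramers oscillator
$$
dX_t=V_t\,dt,\qquad dV_t=-\big(\eta V_t+U'(X_t)\big)dt+\sqrt{\alpha V_t^2+\beta V_t+\gamma}\,dW_t, \tag{1}
$$
with a quartic potential $U$. They give $\alpha<2\eta$ as a sufficient condition for stationarity, and approximate the invariant law by the product of a light-tailed Gibbs density and a skew $t$-density. For the general class, ergodicity and the existence of moments are assumed. We settle these questions, apart from a critical case, for models whose leading nonlinearity is conservative.

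For linear systems the theory goes back to Kesten (1973) and Goldie (1991). See Guivarc'h and Le Page (2016) for its modern form and Grama, Mentemeier and Xiao (2026) for the critical case. The tail index is a zero of the moment Lyapunov function (Arnold, 1984), a principle that Baxendale and Stroock (1988) used for stochastic flows. Nonlinear extensions such as Mirek (2011) require dynamics that become linear at infinity. Our equations are in the opposite regime, since the nonlinearity dominates every other term at large amplitude.

In climate modelling, heavy tails are attributed to correlated additive and multiplicative noise (Sardeshmukh and Penland, 2015). Majda and Tong (2019) proved tail estimates for conditionally Gaussian models with random damping. Single nonlinear oscillators with multiplicative noise have been studied by formal averaging (Mallick and Marcq, 2002) and near their rest point (Leprovost, Aumaître and Mallick, 2006). Hairer (2009) made high-energy averaging rigorous for two oscillators with additive noise, using correctors along periodic orbits. Such correctors are not available for a flow in which regular and chaotic motion coexist.

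First integrals are known to govern elliptic operators with a large incompressible drift (Berestycki, Hamel and Nadirashvili, 2005; Barret and Raimond, 2020; Franke and Sheu, 2024). Bedrossian and Liss (2021) obtained hypoelliptic estimates that are uniform in the strength of a conservative drift, for additive noise. We borrow from both lines of work. In our problem the large parameter is the amplitude of the solution itself. The averaging must therefore be controlled over infinitely many scales, relative to probabilities that tend to zero.

Our contributions are the following.

1. We define an averaged moment exponent $\Lambda$ and prove that the sign of $\Lambda'(0)$ separates exponential ergodicity from escape to infinity.
2. We prove that the invariant law is multivariate regularly varying, and identify its index and angular density.
3. We show by an example that regular variation cannot be improved to an exact power law.
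4. We prove that (1) has an invariant law if and only if $5\alpha+14\eta>0$. The position then has Pareto tails of index $\frac53+\frac{14\eta}{3\alpha}$, and the velocity has half that index.
5. We show that $\alpha<2\eta$ is exactly the condition for finite Fisher information in (1).

Section 2 gives the setting and Section 3 the results. Section 4 applies them to the fitted ice core model. Section 5 contains the uniform estimates, and the Supplementary Material derives the results from them.

***Notation.*** Vector fields are identified with first-order operators, and $\operatorname{ad}_NY=[N,Y]$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is bounded above and away from zero. A positive function $\ell$ is slowly varying if $\ell(cy)\sim\ell(y)$ as $y\to\infty$ for each $c>0$. Sums over $j$ run from $1$ to $m$. Pointwise bounds on Sobolev functions hold almost everywhere.

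## 2 Problem setup

Let $d\ge2$ and consider the Itô equation with smooth coefficients
$$
dZ_t=\big(N(Z_t)+G(Z_t)\big)dt+\sum_{j}Y_j(Z_t)\,dW_t^{(j)},\qquad Z_0=z\in\mathbb R^d. \tag{2}
$$
Its generator is $L$ and its transition kernel is $P_t$. When $G$ and the $Y_j$ are affine, (2) is a multivariate Pearson diffusion with the nonlinear drift $N$ added.

Coordinates may grow at different rates. We fix weights $\nu_i>0$ and set
$$
D_\tau z=(e^{\nu_1\tau}z_1,\dots,e^{\nu_d\tau}z_d),\qquad Y^\tau(z)=D_{-\tau}Y(D_\tau z)
$$
for a vector field $Y$. The size of $z$ is measured by a function $R$ that is smooth and positive on $M=\mathbb R^d\setminus\{0\}$ and satisfies $R(D_\tau z)=e^\tau R(z)$.

### 2.1 Examples

#### 2.1.1 Quadratic fluid and climate models

Let $N$ be a homogeneous quadratic field with $\operatorname{div}N=0$ and $z\cdot N(z)=0$. This covers the nonlinearities of Lorenz-63, Lorenz-96 and Galerkin truncations of the Navier–Stokes equations on a torus. Let $G$ and the $Y_j$ be affine. Suppose that the $Y_j$ span $\mathbb R^d$ everywhere, and that their linear parts do so away from the origin. We take $\nu_i=1$ and $R(z)=|z|$.

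#### 2.1.2 Student Kramers oscillators

For $z=(x,v)\in\mathbb R^{2n}$, consider
$$
dX_t=V_t\,dt,\qquad dV_t=-\big(\Gamma V_t+\nabla U(X_t)\big)dt+\Sigma(V_t)\,dW_t. \tag{3}
$$
Here $\Gamma$ is any matrix, and $U$ is a quartic polynomial with homogeneous parts $U_k$, where $U_4(x)>0$ for $x\neq0$. We treat two families.

**(a)** $U$ is arbitrary and $\Sigma\Sigma^\top=(\alpha|v|^2+\gamma)I_n$, with $\alpha,\gamma>0$.

**(b)** $U_4=\sum_{i=0}^nk_i(x_{i+1}-x_i)^4$, with $k_i>0$ and $x_0=x_{n+1}=0$. The noise is $\Sigma\Sigma^\top=\operatorname{diag}(\alpha_iv_i^2+\beta_iv_i+\gamma_i)$, with $\alpha_i>0$ and $\beta_i^2<4\alpha_i\gamma_i$.

Family (b) consists of Fermi–Pasta–Ulam–Tsingou chains with Student noise, and reduces to (1) for $n=1$. In both families we choose a rectangular $\Sigma$ with affine columns, which does not affect the law. Positions have weight $1$, velocities have weight $2$, and
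$$
N=(v,-\nabla U_4),\qquad R=H^{1/4},\qquad H=\tfrac12|v|^2+U_4(x).
$$

### 2.2 Assumptions

**(A1)** $N^\tau=e^{\kappa\tau}N$ for some $\kappa>0$, $\operatorname{div}N=0$, and $NR=0$.

**(A2)** As $\tau\to\infty$, $G^\tau\to G^\infty$ and $Y_j^\tau\to Y_j^\infty$ with all derivatives, locally uniformly on $M$.

**(A3)** The fields $N$ and $\operatorname{ad}_N^kY_j^\infty$, for $k\ge0$ and $1\le j\le m$, span $\mathbb R^d$ at every point of $M$.

**(A4)** Equation (2) satisfies the parabolic Hörmander condition, and $P_t(z,O)>0$ for all $t>0$, all $z$ and all nonempty open sets $O$.

Assumption (A3) says that the flow of $N$ spreads the multiplicative part of the noise in all directions. Assumptions (A1) and (A2) give $|LR|\le CR$ for large $R$, so solutions do not explode.

**Proposition 2.1.** *The examples of Section 2.1 satisfy (A1)–(A4).*

## 3 Main results

Assumptions (A1)–(A4) are in force throughout.

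### 3.1 The averaged moment exponent

Let $S=\{R=1\}$ and $r=\log R$. The map $(r,\theta)\mapsto D_r\theta$ identifies the cylinder $\mathbb R\times S$ with $M$, and $S$ is compact and connected. Lebesgue measure is proportional to $e^{(\nu_1+\dots+\nu_d)r}dr\,\sigma(d\theta)$ for a smooth probability measure $\sigma$ on $S$. Put $\mu=dr\otimes\sigma$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\sigma)$.

By (A1), $N=e^{\kappa r}B$ for a field $B$ on $S$ that preserves $\sigma$. Its space of first integrals is
$$
\mathcal I=\{u\in H^1(S):Bu=0\}.
$$
Let $L^\circ$ be the generator of the Itô equation with drift $G^\infty$ and noise fields $Y_j^\infty$. It commutes with translations in $r$, so $L_pu=e^{-pr}L^\circ(e^{pr}u)$ defines an operator on $S$. The form
$$
E_p(u,w)=-\langle L_pu,w\rangle
$$
extends to $H^1(S)\times H^1(S)$ by integration by parts. We have $L_p1=p^2a+pb$, where
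$$
a=\tfrac12\sum_j(Y_j^\infty r)^2,\qquad b=L^\circ r
$$
are smooth functions on $S$.

**Proposition 3.1.** *For each real $p$ there is a unique number $\Lambda(p)$ for which the equations*
$$
E_p(\varphi_p,w)=-\Lambda(p)\langle\varphi_p,w\rangle,\qquad E_p(w,\psi_p)=-\Lambda(p)\langle w,\psi_p\rangle\qquad(w\in\mathcal I) \tag{4}
$$
*are solved by probability densities $\varphi_p,\psi_p\in\mathcal I$. These densities are unique and positive. The function $\Lambda$ is real-analytic, convex and not identically zero, and*
$$
\Lambda(p)=\langle p^2a+pb,\psi_p\rangle,\qquad\Lambda(0)=0,\qquad\Lambda'(0)=\langle b,\psi_0\rangle. \tag{5}
$$

### 3.2 Stationarity and tails

**Theorem 3.2 (Stability).**

*(i) If $\Lambda'(0)>0$, then $t^{-1}\log R(Z_t)\to\Lambda'(0)$ almost surely from every starting point. In particular, there is no invariant probability measure.*

*(ii) If $\Lambda'(0)<0$, there is a unique invariant probability measure $\pi$. For each $p>0$ with $\Lambda(p)<0$ there are $C,c>0$ such that*
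$$
\sup_{|g|\le1+R^p}|P_tg(z)-\pi(g)|\le Ce^{-ct}\big(1+R(z)^p\big).
$$

**Theorem 3.3 (Tails).** *If $\Lambda'(0)<0$, then $\Lambda$ has exactly one positive zero $s$, and*
$$
\pi(R>y)=y^{-s}\ell(y)
$$
*with $\ell$ slowly varying. As $y\to\infty$, the law of $(R/y,\theta)$ under $\pi(\,\cdot\mid R>y)$ converges in total variation to*
$$
s\,t^{-s-1}\mathbf 1_{\{t>1\}}\,dt\otimes\psi_s(\theta)\,\sigma(d\theta). \tag{6}
$$
*The density $\rho=d\pi/d\mu$ satisfies $\rho(r,\theta)\asymp\pi(R>e^r)$ for large $r$, uniformly in $\theta$.*

*If $\Lambda'(0)=0$ and an invariant probability measure $\pi$ exists, then $\pi(R>y)$ is slowly varying.*

Since $S$ is bounded, (6) gives the tails of every coordinate:
$$
\pi(\pm z_i>y)\sim\pi(R>y^{1/\nu_i})\int_S(\theta_i)_\pm^{s/\nu_i}\,\psi_s\,d\sigma. \tag{7}
$$

**Remark 1.** The exponent $\Lambda$ depends on $N$ only through $\mathcal I$. In Example 2.1.1, multiplying $N$ by any nonzero constant therefore leaves the tail index unchanged. If $\mathcal I$ contains only constants, for instance because $B$ is ergodic, then
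$$
\psi_p=1,\qquad\Lambda(p)=\bar ap^2+\bar bp,\qquad s=-\bar b/\bar a, \tag{8}
$$
where bars denote averages with respect to $\sigma$.

The two theorems follow from the next two lemmas. For an invariant probability measure $\pi$, write $\Pi(\tau)=\pi(\tau<r\le\tau+1)$.

**Lemma 3.4.** *For every real $p$ and $\varepsilon>0$ there is a smooth function $\mathcal W\asymp(1+R)^p$ such that $L\mathcal W\le(\Lambda(p)+\varepsilon)\mathcal W$ outside a compact set.*

**Lemma 3.5.** *Suppose that $\Lambda'(0)\le0$ and that $\pi$ is an invariant probability measure. The largest zero $s$ of $\Lambda$ is positive if $\Lambda'(0)<0$, and is $0$ otherwise. As $\tau\to\infty$,*
$$
\frac{\rho(r+\tau,\theta)}{\Pi(\tau)}\to c_se^{-sr}\psi_s(\theta)\quad\text{in }L^2_{\rm loc}(\mu),\qquad c_s^{-1}=\int_0^1e^{-sr}dr.
$$
*On each compact subset of $M$, the left side is bounded above and away from zero for large $\tau$.*

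In Kesten's theorem, $\ell$ converges to a positive constant. This can fail here. On $\mathbb R^4=\mathbb C^2$, take
$$
N=|z|^2(iz_1,\,i\omega z_2),\qquad G=(q(z)-3)z,\qquad\sum_jY_jY_j^\top=(1+|z|^2)I_4, \tag{9}
$$
with $\omega>0$ and affine $Y_j$. The function $q$ is smooth, takes values in $[0,1]$, and equals $\exp(\operatorname{Re}\theta_1+\operatorname{Re}\theta_2-2)$ for $|z|\ge1$, where $\theta=z/|z|$.

**Theorem 3.6 (Sharpness).** *Model (9) is exponentially ergodic for every $\omega$. Its tail index has the same value $s_*$ for all irrational $\omega$, and is strictly smaller for each rational $\omega$. For a residual set of irrational $\omega$, the function $\ell$ is unbounded.*

### 3.3 Student Kramers oscillators

**Corollary 3.7.** *Consider family (b) with $\Gamma=\eta I_n$ and $\alpha_i=\alpha$. An invariant law with $s>4$ exists if and only if $\alpha<2\eta$. If $\alpha=2\eta$, an invariant law exists and $s=4$. If $\mathcal I$ contains only constants, then $\Lambda(p)=\bar a\,p(p-s)$ with*
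$$
s=4+\frac{3n+4}{3}\Big(\frac{2\eta}{\alpha}-1\Big). \tag{10}
$$

For one oscillator we also resolve the critical case and the factor $\ell$. Write $U'(x)=c_3x^3+c_2x^2+c_1x+c_0$ and $\Sigma^2(v)=\alpha v^2+\beta v+\gamma$. The Fisher information per unit time for the drift parameters $(\eta,c_0,\dots,c_3)$ is $\pi(gg^\top/\Sigma^2)$, where $g=(v,1,x,x^2,x^3)^\top$.

**Theorem 3.8.** *Let $c_3>0$, $\alpha>0$, $\beta^2<4\alpha\gamma$ and $\eta\in\mathbb R$. Equation (1) has an invariant probability measure if and only if $5\alpha+14\eta>0$. In that case it is exponentially ergodic, and there are $C_X,C_V\in(0,\infty)$ such that, for both signs,*
$$
\pi(\pm x>y)\sim C_X\,y^{-s},\qquad\pi(\pm v>y)\sim C_V\,y^{-s/2},\qquad s=\frac53+\frac{14\eta}{3\alpha}.
$$
*The Fisher information for the drift is finite if and only if $\alpha<2\eta$.*

In particular, the Itô equation (1) has an invariant law for every noise intensity, even when $\eta=0$.

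**Remark 2.** The existence argument of Pilipović, Samson and Ditlevsen (2026) uses the energy as a Lyapunov function. The generator applied to the energy equals $\gamma/2>0$ on the whole line $v=0$, so the drift inequality stated there does not hold. Theorem 3.8 confirms their conclusion by a different proof.

## 4 Application to the Greenland ice core model

The model selected by Pilipović, Samson and Ditlevsen (2026) has $\hat\eta=67.9$, $\hat\alpha=64.3$, $\hat\beta=233.2$ and $\hat\gamma=4387.8$. The table compares their product approximation with the exact law.

| | Product approximation | Theorem 3.8 |
|---|---|---|
| Tails of the position | lighter than Gaussian | Pareto, index $6.59$ |
| Tail index of the velocity | $3.11$ | $3.30$ |
| Limiting ratio of right to left velocity tail | about $4.4$ | $1$ |

These statements concern the far tails. The fitted wells are at $\pm0.82$, whereas the local oscillation frequency reaches $\hat\eta$ only near $|x|=4$. The approximation may therefore remain useful in the bulk.

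There is also a consequence for inference. The ergodicity assumption of that paper requires all functions of polynomial growth to be integrable. By Theorems 3.2 and 3.3, this fails for every model satisfying (A1)–(A4). When $\Lambda'(0)<0$, the ergodic theorem does hold for functions bounded by $C(1+R^p)$ with $p<s$.

## 5 Technical details

### 5.1 Rescaled operators

Let $Y^*=-Y-\operatorname{div}_\mu Y$ be the adjoint of $Y$ in $L^2(\mu)$. On $M$ we have $L=N+Y_0-\frac12\sum_jY_j^*Y_j$, where
$$
Y_0=G-\tfrac12\sum_j\big((Y_j\cdot\nabla)Y_j+(\operatorname{div}_\mu Y_j)Y_j\big).
$$
By (A2), $Y_0^\tau$ has a limit $Y_0^\infty$. Define
$$
\mathcal G_\pm^\tau=\pm(e^{\kappa\tau}N+Y_0^\tau)-\tfrac12\sum_j(Y_j^\tau)^*Y_j^\tau,
$$
$$
\mathcal E_\pm^\tau(f,g)=\int\Big(\tfrac12\sum_jY_j^\tau f\,Y_j^\tau g\mp g\,(e^{\kappa\tau}N+Y_0^\tau)f\Big)d\mu .
$$
Then $\mathcal G_+^\tau(f\circ D_\tau)=(Lf)\circ D_\tau$, and the adjoint of $\mathcal G_+^\tau$ is $\mathcal G_-^\tau-\operatorname{div}_\mu Y_0^\tau$.

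For finite $\tau$, *admissible* means smooth on $M$, and *test functions* are compactly supported $H^1$ functions. We also allow $\tau=\infty$. In that case the term containing $N$ is omitted, the admissible functions are those of
$$
\mathcal I_{\rm loc}=\{f\in H^1_{\rm loc}(M):Nf=0\},
$$
and the test functions are its compactly supported elements. This space is stable under Lipschitz composition and under multiplication by smooth functions of $r$.

In both cases, $\mathcal G^\tau u\ge F$ means that $-\mathcal E^\tau(u,g)\ge\int Fg\,d\mu$ for all test functions $g\ge0$. We omit the sign $\pm$ when it is irrelevant.

Write $M_I=I\times S$, and $\|\cdot\|_I$ for the norm of $L^2(M_I)$. Constants and the threshold $\tau_0$ below may depend on a fixed bounded interval containing all the intervals involved. They do not depend on $\tau\in[\tau_0,\infty]$.

We use two elementary facts. First, let $\Psi$ be smooth, convex and nondecreasing, with $\Psi''$ compactly supported. For $F\in L^2_{\rm loc}$,
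$$
\mathcal G^\tau u\ge F\quad\Longrightarrow\quad\mathcal G^\tau\Psi(u)\ge\Psi'(u)F. \tag{11}
$$
To see this, test with $\Psi'(u)g$ for bounded $g$, and then truncate a general $g$.

Second, suppose that on $M_I$ either $\mathcal G^\tau v=F$, or $v\ge0$ and $\mathcal G^\tau v\ge F$. For a cutoff $\chi(r)\in[0,1]$ supported in $I$, testing with $\chi^2v$ gives
$$
\sum_j\|\chi Y_j^\tau v\|_I^2\le C(1+\|\chi'\|_\infty^2)\|v\|_I^2+C\|F\|_I^2. \tag{12}
$$
The large term disappears because $\int\chi^2N(v^2)\,d\mu=0$. The term containing $Y_0^\tau(v^2)$ is integrated by parts.

### 5.2 Consequences of the rank condition

On first integrals, the degenerate noise controls the full gradient. The gradient is taken in a product metric on the cylinder.

**Lemma 5.1.** *If $f\in L^2_{\rm loc}$, $Nf=0$ and $Y_j^\infty f\in L^2_{\rm loc}$ for $1\le j\le m$, then $f\in\mathcal I_{\rm loc}$. There is a constant $C$ such that, for every weight $\zeta(r)\ge0$,*
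$$
\int\zeta|\nabla f|^2d\mu\le C\sum_j\int\zeta|Y_j^\infty f|^2d\mu .
$$

**Proof.** The flow $\Phi_t$ of $N$ preserves $r$, $\mu$ and $f$. Hence $(\Phi_t^*Y_j^\infty)f=(Y_j^\infty f)\circ\Phi_t$. The derivatives of $\Phi_t^*Y_j^\infty$ at $t=0$ are the fields $\operatorname{ad}_N^kY_j^\infty$.

By (A3) and compactness, there are finitely many times $t_i$ such that $N$ and the $\Phi_{t_i}^*Y_j^\infty$ span near every point of $M_{[0,1]}$. On that set,
$$
|\nabla f|^2\le C\sum_{i,j}|Y_j^\infty f|^2\circ\Phi_{t_i}.
$$
Integrate against $\zeta$, apply the result to all integer translates of $f$ and $\zeta$, and sum. ∎

For finite $\tau$ we close up the cylinder to avoid boundaries. Given $I$, embed a larger interval in a circle $\mathbb T$, and let $\zeta(r)\in[0,1]$ be a cutoff supported in that interval and equal to $1$ on $I$. On $\widehat M=\mathbb T\times S$, set
$$
\widehat N=(\zeta e^{\kappa r}+1-\zeta)B,\qquad\widehat Y_j^\tau=Y_j^\infty+\zeta(Y_j^\tau-Y_j^\infty),\quad0\le j\le m.
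$$
The corresponding operator $\widehat{\mathcal G}^\tau$ agrees with $\mathcal G^\tau$ on $M_I$. The field $\widehat N$ is divergence-free. The fields $\widehat N,Y_1^\infty,\dots,Y_m^\infty$ are bracket generating by (A3), since multiplying a field by a positive function preserves this property.

**Lemma 5.2.** *There are $K_0,\varepsilon,C,\tau_0>0$ with the following property. If $\tau_0\le\tau<\infty$ and smooth functions on $\widehat M$ satisfy*
$$
(K_0-\widehat{\mathcal G}^\tau)w=f_0+\sum_j(\widehat Y_j^\tau)^*f_j,
$$
*then $\|w\|_{H^\varepsilon}\le C\sum_{j=0}^m\|f_j\|_{L^2}$.*

**Proof.** Put $\|w\|_{(\tau)}=\|w\|_{L^2}+\sum_j\|\widehat Y_j^\tau w\|_{L^2}$, with dual norm $\|\cdot\|'_{(\tau)}$, and let $T^\tau=\widehat N+e^{-\kappa\tau}\widehat Y_0^\tau$. For large $K_0$, testing with $w$ bounds $\|w\|_{(\tau)}$ by $C\sum_{j=0}^m\|f_j\|_{L^2}$. The equation then gives the same bound for $\|T^\tau w\|'_{(\tau)}$. It remains to show that
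$$
\|w\|_{H^\varepsilon}\le C\big(\|w\|_{(\tau)}+\|T^\tau w\|'_{(\tau)}\big). \tag{13}
$$
For any fixed bracket-generating family, (13) holds with some $\varepsilon,C>0$. This is the basic estimate of Hörmander (1967, Sections 3–5), combined with a partition of unity. Uniform versions appear in Bedrossian and Liss (2021). We deduce the uniformity needed here by interpolating along a smooth curve, as in Kriegl and Michor (1997).

Suppose that uniformity fails. Choose $\tau_k\to\infty$ such that (13) fails at $\tau_k$ with $\varepsilon=1/k$ and $C=k^3$. We may also require that $T^{\tau_k}$ and the $\widehat Y_j^{\tau_k}$ are within $2^{-k}$ of their limits in $C^k$.

On an auxiliary circle with coordinate $y$, take disjointly supported cutoffs $\zeta_k$ equal to $1$ on intervals $J_k$ of length $\asymp k^{-2}$, with $|\zeta_k^{(l)}|\le C_lk^{2l}$. The fields
$$
\widehat N+\sum_{k\ge k_0}\zeta_k(T^{\tau_k}-\widehat N),\qquad Y_j^\infty+\sum_{k\ge k_0}\zeta_k(\widehat Y_j^{\tau_k}-Y_j^\infty),\qquad\partial_y
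$$
are smooth, and they are bracket generating for large $k_0$. Apply Hörmander's estimate for this one family, with the first field as drift, to $w\otimes\chi_k$. Here $\chi_k\in C_c^\infty(J_k)$, $\|\chi_k\|_{L^2}=1$ and $\|\chi_k'\|_{L^2}\le Ck^2$. This gives (13) at $\tau_k$ with a fixed $\varepsilon$ and constant $Ck^2$, a contradiction. ∎

For a cutoff $\chi(r)$ supported in $I$, we have the localization identity
$$
(K_0-\widehat{\mathcal G}^\tau_\pm)(\chi v)=-\chi\mathcal G_\pm^\tau v+K_0\chi v\mp vY_0^\tau\chi-\tfrac12\sum_jY_j^\tau\chi\,Y_j^\tau v+\tfrac12\sum_j(Y_j^\tau)^*(vY_j^\tau\chi). \tag{14}
$$

### 5.3 Compactness and pointwise bounds

Sequences $\tau_k\to\infty$ may take the value $\infty$.

**Lemma 5.3.** *Let $\tau_k\to\infty$, and let $u_k$ be admissible with $\mathcal G^{\tau_k}u_k=F_k$. Suppose that $u_k$ and $F_k$ are bounded in $L^2_{\rm loc}$. Along a subsequence, $u_k\to u$ strongly and $F_k\to F$ weakly in $L^2_{\rm loc}$, where $u\in\mathcal I_{\rm loc}$ and $\mathcal G^\infty u=F$.*

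**Proof.** By (12), the $Y_j^{\tau_k}u_k$ are bounded in $L^2_{\rm loc}$. If $\tau_k=\infty$, Lemma 5.1 bounds $u_k$ in $H^1_{\rm loc}$. Otherwise, (14) and Lemma 5.2 bound $\chi u_k$ in $H^\varepsilon$. Rellich's theorem gives a strongly convergent subsequence, along which $Y_j^{\tau_k}u_k\to Y_j^\infty u$ weakly.

Dividing the equation by $e^{\kappa\tau_k}$ when $\tau_k$ is finite shows that $Nu=0$. Thus $u\in\mathcal I_{\rm loc}$ by Lemma 5.1. Finally, test with a compactly supported $g\in\mathcal I_{\rm loc}$. The large term vanishes because $Ng=0$. The other terms converge once $Y_0^{\tau_k}$ is moved onto $g$. ∎

The next lemma is a De Giorgi estimate. Comparing a subsolution with a solution to gain integrability follows Golse, Imbert, Mouhot and Vasseur (2019) and Bedrossian and Liss (2021).

**Lemma 5.4.** *Given $K$, there are $c,l,\tau_0>0$ with the following property. Let $\tau\in[\tau_0,\infty]$, and let $I$ contain the $\delta$-neighbourhood of $I'$, where $0<\delta\le1$. If $u$ is admissible, $\mathcal G^\tau u\ge-K(1+|u|)$ on $M_I$, and $\|u_+\|_I\le c\delta^l$, then $u\le\frac12$ on $M_{I'}$.*

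**Proof.** Fix $0\le k\le\frac12$. Let $\Psi$ be a smooth convex approximation of $(\cdot-k)_+$ that vanishes on $(-\infty,k]$ and has slope $1$ beyond a slightly larger level. By (11), $v=\Psi(u)$ satisfies $\mathcal G^\tau v\ge-F$ with $F=K\Psi'(u)(1+u)$. We claim that, for some $q>2$,
$$
\|v\|_{L^q(M_{I'})}\le C\delta^{-2}(\|v\|_I+\|F\|_I). \tag{15}
$$
For $\tau=\infty$, this follows from (12), Lemma 5.1 and Sobolev's inequality.

For finite $\tau$, take $\chi=1$ on $I'$, supported in its $\delta/2$-neighbourhood. Replace $-\chi\mathcal G^\tau v$ by $\chi F$ on the right of (14), and call the result $f$. The resolvent of the diffusion on $\widehat M$ gives a solution of $(K_0-\widehat{\mathcal G}^\tau)w=f$, which is smooth by hypoellipticity. The maximum principle gives $0\le\chi v\le w$. Lemma 5.2, (12) and the embedding $H^\varepsilon\subset L^q$ now yield (15).

Let $\Psi$ converge to $(\cdot-k)_+$. Put $k_i=(1-2^{-i})/2$, let $I_i$ be the $2^{-i}\delta$-neighbourhood of $I'$, and set $A_i=\|(u-k_i)_+\|_{I_i}^2$. On $\{u>k_{i+1}\}$ we have $1+u\le C2^i(u-k_i)$. Apply (15) to $I_{i+1}\subset I_i$ at level $k_{i+1}$. The inequalities of Hölder and Chebyshev give
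$$
A_{i+1}\le C^{i+1}\delta^{-4}A_i^{2-2/q}.
$$
Hence $A_i\to0$ when $A_0$ is at most a small multiple of $\delta^{4q/(q-2)}$. ∎

**Lemma 5.5.** *Let $I'$ be a compact subinterval of a bounded open interval $I$. All functions below are admissible and nonnegative.*

*(a) If $\tau\in[\tau_0,\infty]$ and $\mathcal G^\tau u\ge-Ku$ on $M_I$, then $\sup_{M_{I'}}u\le C\int_{M_I}u\,d\mu$.*

*(b) If $\mathcal G^\infty u\le Ku$ on $M$, then $u=0$ or $u>0$ almost everywhere.*

*(c) Suppose that $\tau_k\to\infty$, $\mathcal G^{\tau_k}u_k\le Ku_k$ on $M_I$, and $u_k\to u>0$ in $L^2(M_I)$. Then $\liminf_k\inf_{M_{I'}}u_k>0$.*

**Proof.** (a) Let $J'\subset J$ be compact subintervals of $I$ with gap $\delta$. Lemma 5.4, applied to a multiple of $u$, shows that $u$ is locally bounded and that
$$
\sup_{M_{J'}}u\le C\delta^{-l}\|u\|_J\le\tfrac12\sup_{M_J}u+C\delta^{-2l}\int_{M_I}u\,d\mu .
$$
Iterate along increasing intervals whose gaps decrease geometrically, with ratio sufficiently close to $1$.

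(b) Test with $\chi^2/(u+\epsilon)$ and put $v=\log(1+u/\epsilon)$. This gives
$$
\sum_j\|\chi Y_j^\infty v\|_{L^2}^2\le C+C\|\chi\nabla v\|_{L^2}.
$$
By Lemma 5.1, $\nabla v$ is bounded in $L^2_{\rm loc}$ uniformly in $\epsilon$. If $u$ vanishes on a set of positive measure, Poincaré's inequality bounds $v$ in $L^2_{\rm loc}$ as well. Letting $\epsilon\to0$ gives $u=0$.

(c) We have $\|(1-u/\epsilon)_+\|_I\to0$ as $\epsilon\to0$. For a small fixed $\epsilon$ and large $k$, Lemma 5.4 therefore applies to $1-u_k/\epsilon$. It gives $u_k\ge\epsilon/2$ on $M_{I'}$. ∎

## 6 Conclusion

Under the rank condition (A3), a conservative superlinear drift does not remove the heavy tails created by Pearson-type noise. It restricts the eigenvalue problem of the linear theory to its own first integrals. That restricted problem determines stability, the tail index and the directions of extreme values.

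Three questions remain open: stationarity at $\Lambda'(0)=0$ for general flows, convergence of $\ell$ when all coefficients are polynomial, and chains with only harmonic coupling, for which (A3) fails.

## References

- Agmon, S. (1984). On positive solutions of elliptic equations with periodic coefficients in $\mathbb R^n$, spectral results and extensions to elliptic operators on Riemannian manifolds. In *Differential Equations*, North-Holland, 7–17.
- Arnold, L. (1984). A formula connecting sample and moment stability of linear stochastic systems. *SIAM J. Appl. Math.* 44, 793–802.
- Barret, F. and Raimond, O. (2020). An averaging principle for stochastic flows and convergence of non-symmetric Dirichlet forms. arXiv:2003.07587.
- Baxendale, P. and Stroock, D. (1988). Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields* 80, 169–215.
- Bedrossian, J. and Liss, K. (2021). Quantitative spectral gaps for hypoelliptic stochastic differential equations with small noise. *Probab. Math. Phys.* 2, 477–532. arXiv:2007.13297.
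- Berestycki, H., Hamel, F. and Nadirashvili, N. (2005). Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena. *Comm. Math. Phys.* 253, 451–480.
- Forman, J. and Sørensen, M. (2008). The Pearson diffusions: a class of statistically tractable diffusion processes. *Scand. J. Statist.* 35, 438–465.
- Franke, B. and Sheu, S.-J. (2024). A generic approach to homogenization of a diffusion driven by growing incompressible drift. arXiv:2405.08369.
- Goldie, C. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1, 126–166.
- Golse, F., Imbert, C., Mouhot, C. and Vasseur, A. (2019). Harnack inequality for kinetic Fokker–Planck equations with rough coefficients and application to the Landau equation. *Ann. Sc. Norm. Super. Pisa* 19, 253–295.
- Grama, I., Mentemeier, S. and Xiao, H. (2026). On the tails of the invariant measure for multidimensional affine stochastic recursions in the critical case. arXiv:2609.25944.
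- Guivarc'h, Y. and Le Page, É. (2016). Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. *Ann. Inst. H. Poincaré Probab. Statist.* 52, 503–574.
- Hairer, M. (2009). How hot can a heat bath get? *Comm. Math. Phys.* 292, 131–177.
- Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Math.* 119, 147–171.
- Ichihara, K. and Kunita, H. (1974). A classification of the second order degenerate elliptic operators and its probabilistic characterization. *Z. Wahrsch. Verw. Gebiete* 30, 235–254.
- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 207–248.
- Kriegl, A. and Michor, P. (1997). *The Convenient Setting of Global Analysis*. American Mathematical Society.
- Leprovost, N., Aumaître, S. and Mallick, K. (2006). Stability of a nonlinear oscillator with random damping. *Eur. Phys. J. B* 49, 453–458.
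- Majda, A. and Tong, X. (2019). Simple nonlinear models with rigorous extreme events and heavy tails. *Nonlinearity* 32, 1641–1674.
- Mallick, K. and Marcq, P. (2002). Anomalous diffusion in nonlinear oscillators with multiplicative noise. *Phys. Rev. E* 66, 041113.
- Meyn, S. and Tweedie, R. (1993). Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Probab.* 25, 518–548.
- Mirek, M. (2011). Heavy tail phenomenon and convergence to stable laws for iterated Lipschitz maps. *Probab. Theory Related Fields* 151, 705–734.
- Pilipović, P., Samson, A. and Ditlevsen, S. (2026). Strang splitting estimator for nonlinear multivariate stochastic differential equations with Pearson-type multiplicative noise. arXiv:2604.16645.
- Sardeshmukh, P. and Penland, C. (2015). Understanding the distinctively skewed and heavy tailed character of atmospheric and oceanic probability distributions. *Chaos* 25, 036410.

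## Supplementary Material: Proofs

By (A4), $L$ and its adjoint are hypoelliptic, and the transition densities are jointly smooth (Hörmander, 1967; Ichihara and Kunita, 1974). Together with irreducibility, this makes compact sets small for the chain sampled at integer times. Every invariant probability measure has a smooth density and charges all nonempty open sets.

We write $Q=\lambda\int_0^\infty e^{-\lambda t}P_t\,dt$ for the resolvent. Functions $u,w\in\mathcal I$ are lifted to the cylinder through the identities
$$
\mathcal E_+^\infty(e^{pr}u,g)=E_p\Big(u,\int e^{pr}g\,dr\Big),\qquad\mathcal E_+^\infty(g,e^{-pr}w)=E_p\Big(\int e^{-pr}g\,dr,\;w\Big). \tag{S1}
$$
They follow by integration by parts in $r$. As $g$ ranges over test functions, each of the two integrals ranges over all of $\mathcal I$.

### S1 Proof of Proposition 3.1 and Lemma 3.4

**Step 1: the eigenvalue.** Let $\mathcal H$ be the closure of $\mathcal I$ in $L^2(\sigma)$. It is a closed sublattice. By Lemma 5.1, $E_p+\lambda$ is coercive on $\mathcal I$ for large $\lambda$, locally uniformly in $p$. Define $Q_p:\mathcal H\to\mathcal I$ by
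$$
E_p(Q_pf,w)+\lambda\langle Q_pf,w\rangle=\lambda\langle f,w\rangle,\qquad w\in\mathcal I.
$$
This operator is compact on $\mathcal H$ and analytic in $p$.

If $(E_p+\lambda)(u,w)\ge0$ for all $w\ge0$, then testing with $u_-$ gives $u\ge0$. Hence $Q_p$ is positive and $Q_p1\ge\lambda/(\lambda+\|L_p1\|_\infty)$. Its spectral radius $\vartheta_p$ is therefore positive.

By the Krein–Rutman theorem, $Q_p$ and its adjoint have nonnegative eigenvectors $\varphi_p,\psi_p$ with eigenvalue $\vartheta_p$. They solve (4) with $\Lambda(p)=\lambda(1-1/\vartheta_p)$. By (S1) and Lemma 5.5(b), every nonnegative eigenvector of either problem is positive. Pairing with $\psi_p$ or $\varphi_p$ shows that no other eigenvalue has one. In particular, $\Lambda(p)$ does not depend on $\lambda$.

If $Q_pu=\vartheta_pu$, then $Q_p|u|\ge\vartheta_p|u|$, and pairing with $\psi_p$ forces equality. Thus $u_+$ and $u_-$ lie in the eigenspace, so one of them vanishes. Applying this to $u-c\varphi_p$, with $c$ chosen to make it orthogonal to $\psi_p$, shows that the eigenspace is one-dimensional. The eigenvalue is algebraically simple because $\langle\varphi_p,\psi_p\rangle>0$.

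The spectral radius is continuous on compact operators. Perturbation theory for simple eigenvalues therefore makes $\Lambda(p)$ and $\psi_p$ analytic. Taking $w=1$ in (4) gives (5).

**Step 2: convergence of resolvent powers.** Let $\widetilde R$ be a smooth positive function of $R$ that is constant near $0$ and equals $R$ for $R\ge1$. Put $f_p=\widetilde R^{\,p}$. By (A1) and (A2), $|Lf_p|+\sum_j|Y_jf_p|\le Kf_p$. Itô's formula gives
$$
e^{-Kt}f_p\le P_tf_p\le e^{Kt}f_p,
$$
where the upper bound for $2p$ justifies the martingale property.

For $\lambda>K$, the functions $u_k=Q^kf_p$ are smooth and satisfy
$$
(1-K/\lambda)u_k\le u_{k-1}\le(1+K/\lambda)u_k,\qquad Lu_k=\lambda(u_k-u_{k-1}). \tag{S2}
$$
In particular, $u_k\asymp f_p$, and $|Lu_k|\le Ku_k$ with $K$ independent of $k$. We claim that, for large $\lambda$,
$$
e^{-p\tau}u_k\circ D_\tau\to e^{pr}Q_p^k1\quad\text{in }L^2_{\rm loc}\text{ as }\tau\to\infty. \tag{S3}
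$$
This holds for $k=0$. Suppose it holds for $k-1$. By Lemma 5.3 and (S1), subsequential limits exist, and each differs from $e^{pr}Q_p^k1$ by some $f\in\mathcal I_{\rm loc}$ with $\mathcal G_+^\infty f=\lambda f$ and $|f|\le Ce^{pr}$.

Test with $\zeta_n^2f$, where $\zeta_n=e^{-pr}\chi(r/n)/\cosh r$ and $\chi$ is a cutoff equal to $1$ near $0$. The coefficients are translation invariant, so
$$
\lambda\int\zeta_n^2f^2d\mu\le C\int(\zeta_n^2+\zeta_n'^{\,2})f^2d\mu\le C(1+p^2)\int\zeta_n^2f^2d\mu+o(1).
$$
For large $\lambda$, letting $n\to\infty$ gives $f=0$. This proves (S3).

**Step 3: convexity.** Let $p=(p_1+p_2)/2$. The Cauchy–Schwarz inequality for the kernel $Q^k$, followed by (S3), gives
$$
(Q_p^k1)^2\le(Q_{p_1}^k1)(Q_{p_2}^k1).
$$
Since $\langle Q_p^k1,\psi_p\rangle=\vartheta_p^k$, we have $\|Q_p^k1\|^{1/k}\to\vartheta_p$. Thus $\log\vartheta_p=-\log(1-\Lambda(p)/\lambda)$ is convex on any bounded interval, for all large $\lambda$. Multiplying by $\lambda$ and letting $\lambda\to\infty$ shows that $\Lambda$ is convex. That $\Lambda\not\equiv0$ is proved in Section S2, Step 3.

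**Step 4: the Lyapunov function.** Lemma 5.5(a) and (S3) give
$$
\limsup_{R(z)\to\infty}\frac{u_k(z)}{f_p(z)}\le C\|Q_p^k1\|,
$$
with $C$ independent of $k$. Given $\vartheta>\vartheta_p$, we can therefore fix $k$ such that $u_k\le\vartheta^ku_0$ outside a compact set. Put $\mathcal W=\sum_{i=1}^k\vartheta^{-i}u_i$. Outside that set, (S2) yields
$$
L\mathcal W=\lambda\mathcal W-\frac\lambda\vartheta\big(\mathcal W+u_0-\vartheta^{-k}u_k\big)\le\lambda(1-1/\vartheta)\mathcal W .
$$
Taking $\vartheta$ close to $\vartheta_p$ proves Lemma 3.4. ∎

### S2 Proof of Lemma 3.5

Call an admissible $u\ge0$ *$\tau$-stationary* if $\mathcal E_+^\tau(g,u)=0$ for every test function $g$. Equivalently, $\mathcal G_-^\tau u=(\operatorname{div}_\mu Y_0^\tau)u$. Call it *normalized* if $\int_{M_{[0,1]}}u\,d\mu=1$. Steps 1–3 do not use $\pi$ or the sign of $\Lambda'(0)$.

**Step 1: comparison of masses.** We show that for each bounded $I$ and all $\tau\in[\tau_0,\infty]$, every $\tau$-stationary $u$ satisfies
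$$
\int_{M_I}u\,d\mu\le C\int_{M_{[0,1]}}u\,d\mu. \tag{S4}
$$
Fix $\lambda>\sup_M|L^\circ\cosh r|/\cosh r$ and a nonzero $g\in C_c^\infty(0,1)$ with $0\le g\le1$. For finite $\tau$, put $w^\tau=(Q[g(r-\tau)])\circ D_\tau$. Then
$$
0\le w^\tau\le1,\qquad\mathcal G_+^\tau w^\tau=\lambda w^\tau-\lambda g.
$$
By Lemma 5.3, every sequence $\tau_k\to\infty$ has a subsequence along which $w^{\tau_k}$ converges to a solution of this equation with $\tau=\infty$. The limit is nonzero because $g\neq0$, so it is positive by Lemma 5.5(b). Lemma 5.5(c) then gives $w^\tau\ge2c>0$ on $M_I$ for all large finite $\tau$. Let $w^\infty$ be one such limit. It satisfies the same bounds.

Choose $\epsilon>0$ with $\epsilon\cosh r\le c$ on $I$, and put $f=w^\tau-\epsilon\cosh r$. Then $f\ge c$ on $M_I$, and $f_+$ is supported in the fixed compact set $\{\epsilon\cosh r\le1\}$. Near that set, $\mathcal G_+^\tau f\ge\lambda f-\lambda g$ for large $\tau$.

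Take $\Psi$ as in the proof of Lemma 5.4, with $k=0$. Since $f\Psi'(f)\ge\Psi(f)$, (11) gives $\mathcal G_+^\tau\Psi(f)\ge\lambda\Psi(f)-\lambda g$. Test with $\chi u$, where $\chi(r)$ is a cutoff equal to $1$ near the support of $f_+$. The left side vanishes by stationarity, so
$$
\int\Psi(f)u\,d\mu\le\int gu\,d\mu .
$$
Letting $\Psi(f)\to f_+$ proves (S4).

**Step 2: a uniform Harnack inequality.** Let $u_k$ be normalized and $\tau_k$-stationary, with $\tau_k\to\infty$. By (S4) and Lemma 5.5(a), the $u_k$ are locally uniformly bounded for large $k$. By Lemma 5.3, a subsequence converges in $L^2_{\rm loc}$ to a normalized $\infty$-stationary function. Lemma 5.5(b) and (c) bound this subsequence away from zero on each $M_I$.

The sequence was arbitrary. Hence, for each bounded $I$, there are $C,\tau_0$ such that
$$
C^{-1}\le u\le C\quad\text{on }M_I \tag{S5}
$$
for all normalized $\tau$-stationary $u$ and all $\tau\in[\tau_0,\infty]$. The argument also shows that the convex set $\mathcal K$ of normalized $\infty$-stationary functions is compact in $L^2_{\rm loc}$.

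**Step 3: classification.** We use the extreme-point argument known for periodic elliptic operators (Agmon, 1984). Let $u$ be extreme in $\mathcal K$, and fix $t\in\mathbb R$. All translates of $u$ are $\infty$-stationary. Applying (S5) to them gives $u\circ D_t\le C_tu$ on all of $M$.

Thus $u$ is the sum of the two $\infty$-stationary functions $u\circ D_t/(2C_t)$ and $u-u\circ D_t/(2C_t)$. By extremality, $u\circ D_t$ is a multiple of $u$. The multiplier is continuous and multiplicative in $t$, so $u=e^{-pr}\psi(\theta)$ for some real $p$. By (S1) and Step 1 of Section S1, $\Lambda(p)=0$ and $\psi=c_p\psi_p$.

Conversely, $c_pe^{-pr}\psi_p\in\mathcal K$ for every zero $p$ of $\Lambda$. By (S5), these zeros form a bounded set, so $\Lambda\not\equiv0$. This completes the proof of Proposition 3.1.

Being convex and analytic, $\Lambda$ has at most two zeros. If $\Lambda'(0)=0$, its only zero is $0$. If $\Lambda'(0)<0$, any second zero is positive. By the Krein–Milman theorem, $\mathcal K$ is the convex hull of the corresponding one or two functions.

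**Step 4: selection by the flux.** The functions $\rho^\tau=\rho\circ D_\tau/\Pi(\tau)$ are normalized and $\tau$-stationary. By Step 2, they obey the asserted bounds and are relatively compact as $\tau\to\infty$, with limit points in $\mathcal K$. If $\Lambda'(0)=0$, then $\mathcal K$ is a single point and the proof is complete.

Suppose that $\Lambda'(0)<0$. Let $\chi(r)$ be smooth and nonincreasing, equal to $1$ for $r\le0$ and to $0$ for $r\ge1$. Then $\chi_\tau=\chi(r-\tau)$ belongs to $C_c^\infty(\mathbb R^d)$, so $\pi(L\chi_\tau)=0$. Since $N\chi_\tau=0$, every limit point $u$ satisfies
$$
\mathcal J(u):=\int(a\chi''+b\chi')u\,d\mu=0.
$$
On the other hand,
$$
\mathcal J(e^{-pr}\psi_p)=\langle pa+b,\psi_p\rangle\int\chi'e^{-pr}dr.
$$
By (5), this vanishes at a nonzero root of $\Lambda$ and equals $-\Lambda'(0)\ne0$ at $p=0$. A limit point therefore gives no weight to $\psi_0$. Since limit points exist, a second zero $s>0$ exists, and every limit point equals $c_se^{-sr}\psi_s$. ∎

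### S3 Proofs of Theorems 3.2 and 3.3

**Theorem 3.2(ii).** There are $p>0$ with $\Lambda(p)<0$. For each of them, Lemma 3.4 gives $\mathcal W\asymp1+R^p$ with $L\mathcal W\le-c\mathcal W+C$. Since compact sets are small, Theorem 6.1 of Meyn and Tweedie (1993) gives a unique invariant law and exponential convergence in the total variation norm weighted by $1+\mathcal W$.

**Theorem 3.2(i).** Choose $p<0$ with $\Lambda(p)<0$. Lemma 3.4 gives a positive $\mathcal W$ that tends to $0$ at infinity and satisfies $L\mathcal W\le0$ outside a compact set. Let $A$ be any closed ball containing that set.

By optional stopping, the probability of ever reaching $A$ is at most $\frac12$ from sufficiently distant points. By (A4) and compactness, the probability of being at such a point after one unit of time is bounded below on $A$. The strong Markov property shows that $A$ has a last visit almost surely. Hence $R(Z_t)\to\infty$.

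Now take any $p$ and $\varepsilon$ in Lemma 3.4. Start $e^{-(\Lambda(p)+\varepsilon)t}\mathcal W(Z_t)$ at an integer time, and stop it when $Z$ enters the exceptional compact set. This is a nonnegative supermartingale, so it is almost surely bounded. Almost surely, the stopping never occurs for some integer starting time. Therefore
$$
\limsup_{t\to\infty}\;\frac pt\log R(Z_t)\le\Lambda(p).
$$
Divide by $p$ and let $p\to0$ from both sides.

**Theorem 3.3.** Lemma 3.5 gives $\Pi(\tau+t)/\Pi(\tau)\to e^{-st}$ for every $t$. Put $T(\tau)=\pi(r>\tau)=\sum_{k\ge0}\Pi(\tau+k)$.

If $s>0$, dominated convergence gives $T(\tau)/\Pi(\tau)\to(1-e^{-s})^{-1}=c_s/s$. This proves regular variation. Together with the bounds in Lemma 3.5, it also proves the estimate on $\rho$. Moreover, $\rho(r+\tau,\theta)/T(\tau)\to se^{-sr}\psi_s$ in $L^1_{\rm loc}$. Both sides are probability densities on $\{r>0\}$, so the convergence holds in $L^1$ there. This is (6).

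If $s=0$, then $\Pi(\tau)/T(\tau)\to0$, so $T(\tau+1)/T(\tau)\to1$. Since $T$ is monotone, $T(\log y)$ is slowly varying. ∎

### S4 Proof of Theorem 3.6

Model (9) and its scaling limit are elliptic, and (A1)–(A4) hold with $R=|z|$. Here $\sigma$ is the uniform measure on the unit sphere, and
$$
L_p=\tfrac12\Delta_S+\tfrac12p^2+p(q-2).
$$
The form $E_p$ is symmetric. Hence $\Lambda_\omega(p)$ is the maximum of $-E_p(u,u)$ over $u\in\mathcal I_\omega$ with $\langle u,u\rangle=1$. In particular, $\Lambda_\omega(1)\le-\frac12$, and Theorems 3.2(ii) and 3.3 apply.

For irrational $\omega$, the space $\mathcal I_\omega$ consists of the functions invariant under the torus of rotations of $\theta_1$ and $\theta_2$. The index $s_*$ and its eigenfunction $\varphi_*$ are therefore the same for all irrational $\omega$.

For $\omega=k/l$ with positive integers $k,l$, the space $\mathcal I_\omega$ contains both $\varphi_*$ and $u=\operatorname{Re}(\theta_1^k\bar\theta_2^{\,l})$. The torus average of $u$ is zero. The torus average of $qu$ is positive almost everywhere, because all Fourier coefficients of $t\mapsto e^{c\cos t}$ are positive for $c>0$. Thus
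$$
E_{s_*}(\varphi_*,\varphi_*)=0,\qquad E_{s_*}(\varphi_*,u)=-s_*\langle qu,\varphi_*\rangle<0.
$$
The trial function $\varphi_*+\epsilon u$, with small $\epsilon>0$, gives $\Lambda_\omega(s_*)>0$. So the index is smaller than $s_*$.

For $f=(1+|z|^2)^{1/2}$, direct calculation gives $Lf\le-f/2+5/2$ for every $\omega$. The invariant laws $\pi_\omega$ are therefore tight. By uniqueness and continuous dependence of solutions on $\omega$, they depend weakly continuously on $\omega$. It follows that
$$
F(\omega)=\int\frac{|z|^{s_*}}{\log^2(2+|z|)}\,d\pi_\omega
$$
is lower semicontinuous. It is infinite at every rational, so $\{F=\infty\}=\bigcap_n\{F>n\}$ is residual. For irrational $\omega$ in this set, $\ell$ is unbounded, since a bounded $\ell$ would make $F(\omega)$ finite. ∎

### S5 Proof of Proposition 2.1

In Example 2.1.1, the $Y_j^\infty$ are the linear parts of the $Y_j$. Assumptions (A1) and (A2) are immediate, and (A3) and (A4) follow from ellipticity.

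For (3), (A1) holds with $\kappa=1$. Assumption (A2) holds with $G^\infty=(0,-\Gamma v-\nabla U_3)$ and with the linear parts of the noise columns. Since $\Sigma$ has rank $n$, one bracket with the drift gives Hörmander's condition. Every smooth position path can be realized by a control, so the support theorem gives (A4).

To prove (A3), suppose that a covector annihilates all $\operatorname{ad}_N^kY_j^\infty$ at a point of $M$. Transport it along the orbit $(x(t),v(t))$ of $N$, and write it as $(\xi(t),\zeta(t))$. Then
$$
\xi=-\dot\zeta,\qquad\ddot\zeta=-\nabla^2U_4(x)\,\zeta. \tag{S6}
$$
By analyticity, it annihilates the $Y_j^\infty$ at all times. It suffices to show that $\zeta\equiv0$. Note that $v\not\equiv0$, because $0$ is the only critical point of $U_4$.

In family (a), $\zeta=0$ whenever $v\ne0$, so $\zeta\equiv0$.

In family (b), for each $i$ either $v_i\equiv0$ or $\zeta_i\equiv0$. No two neighbours, counting the fixed ends, can both remain at rest, since the equations of motion would then put the whole chain at rest. Thus $v_1\not\equiv0$ and $\zeta_1\equiv0$.

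Suppose that $\zeta_1,\dots,\zeta_i$ vanish, with $i<n$. The $i$th equation in (S6) gives $(x_{i+1}-x_i)^2\zeta_{i+1}\equiv0$. If $\zeta_{i+1}\not\equiv0$, then $x_i\equiv x_{i+1}$ and $v_{i+1}\equiv0$, so two neighbours are at rest. This contradiction completes the induction. ∎

### S6 Proof of Corollary 3.7

On $S$ we have
$$
L_41=L^\circ H=(\tfrac\alpha2-\eta)|v|^2-BU_3,\qquad a=\tfrac\alpha{32}\sum_iv_i^4,\qquad b=\tfrac14L_41-4a.
$$
The term $BU_3$ is orthogonal to $\mathcal I$. By (5),
$$
\Lambda(4)=(\tfrac\alpha2-\eta)\langle|v|^2,\psi_4\rangle,
$$
which has the sign of $\alpha-2\eta$. Proposition 3.1 and Theorems 3.2 and 3.3 give the first two assertions.

Under the probability measure proportional to $e^{-H}dx\,dv$, the $v_i$ are standard normal. The energy $H$ is Gamma distributed with shape $k=3n/4$, and is independent of $\theta$, which has law $\sigma$. Hence
$$
\int_Sv_i^2\,d\sigma=\frac1k,\qquad\int_Sv_i^4\,d\sigma=\frac3{k(k+1)}.
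$$
Substitution into (8) gives (10). ∎

### S7 Proof of Theorem 3.8

For $n=1$, the curve $S$ is one periodic orbit of $B$, so $\mathcal I$ contains only constants. By (10), $\Lambda(p)=\bar ap(p-s)$ with $s=(5\alpha+14\eta)/(3\alpha)$. Theorem 3.2 decides stationarity when $s\ne0$.

**Exact tails and the critical case.** Suppose that $s\ge0$ and that an invariant probability measure $\pi$ exists. Lemma 3.5 gives
$$
\Pi(\tau)=e^{-s\tau+o(\tau)}. \tag{S7}
$$
Since $sa+b$ has mean zero, there is a smooth function $k$ on $S$ with $Bk=-(sa+b)$. Put $h_0(r)=\int_0^re^{st}dt$, and let $h$ be a smooth function on $\mathbb R^2$ with
$$
h=h_0(r)+e^{(s-1)r}k(\theta)\qquad\text{for }r\ge0.
$$
The coefficients of the generator are polynomial. In the coordinates $(r,\theta)$, the operator $L-e^rB-L^\circ$ therefore has coefficients of order $e^{-r}$ and no zeroth-order term. It follows that $Lh=O(e^{(s-1)r})$. By (S7), $Lh$ is integrable and
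$$
\pi(\chi_\tau Lh)=\pi(Lh)+O(e^{-\tau/2}),
$$
with $\chi_\tau$ as in Section S2, Step 4.

Apply stationarity to $\chi_\tau\,(h-h_0(\tau))$. This gives
$$
\pi(\chi_\tau Lh)=-\pi\Big((h-h_0(\tau))L\chi_\tau+\sum_jY_j\chi_\tau\,Y_jh\Big).
$$
The function $e^{-s\tau}(h\circ D_\tau-h_0(\tau))$ converges to $h_0$ in $C^1(M_{[0,1]})$. By Lemma 3.5 and $\bar b=-s\bar a$, the right side is
$$
-e^{s\tau}\Pi(\tau)\Big(c_s\bar a\int\big(h_0(\chi''-s\chi')+2h_0'\chi'\big)e^{-sr}dr+o(1)\Big).
$$
After an integration by parts, the integral equals $\int\chi'\,dr=-1$. Hence
$$
e^{s\tau}\Pi(\tau)\,(c_s\bar a+o(1))=\pi(Lh)+O(e^{-\tau/2}).
$$
If $\pi(Lh)$ were zero, this would contradict (S7). Thus $e^{s\tau}\Pi(\tau)$ has a finite positive limit.

For $s=0$ this is incompatible with $\pi$ being finite, so no invariant probability measure exists. For $s>0$ it gives $\pi(R>y)\sim Cy^{-s}$. The marginal tails follow from (7), since $\psi_s=1$ and $\sigma$ is invariant under changes of sign of $x$ and of $v$.

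**Fisher information.** The functions $1/\Sigma^2$ and $v^2/\Sigma^2$ are bounded. The information is therefore finite exactly when $\iota=x^6/\Sigma^2$ is integrable.

Let $\Theta(v)=\int_0^v\Sigma^{-2}(y)\,dy$, which is bounded, and put $f=x^3\Theta(v)$. Then
$$
Lf=3x^2v\Theta-\frac{x^3\big(U'(x)+(\eta+\alpha)v+\beta/2\big)}{\Sigma^2}=3x^2v\Theta-c_3\iota+O(1+\iota^{5/6}).
$$
The difference $L(\chi_\tau f)-\chi_\tau Lf=fL\chi_\tau+x^3\partial_v\chi_\tau$ is $O(e^{3\tau})$ and is supported in $\{\tau\le r\le\tau+1\}$. Stationarity and Young's inequality give
$$
\big|c_3\pi(\chi_\tau\iota)-3\pi(\chi_\tau x^2v\Theta)\big|\le\tfrac12c_3\pi(\chi_\tau\iota)+C+Ce^{(3-s)\tau}. \tag{S8}
$$
We have $0\le v\Theta\le C|v|$ everywhere, and $v\Theta\ge c|v|$ for $|v|\ge1$. Lemma 3.5 and the exact tail therefore yield
$$
\pi(\chi_\tau x^2v\Theta)\asymp\sum_{0\le i\le\tau}e^{(4-s)i}\qquad\text{as }\tau\to\infty.
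$$
If $s>4$, this is bounded, and (S8) gives $\pi(\iota)<\infty$. If $s\le4$, it diverges and dominates $1+e^{(3-s)\tau}$, so (S8) gives $\pi(\iota)=\infty$. Finally, $s>4$ is equivalent to $\alpha<2\eta$. ∎
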